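# A Short Proof that Noisy Directional Learning Converges in Bounded Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson, Goeree and Holt (2004) state that noisy directional learning converges to a logit equilibrium in potential games. We give a short, complete proof for bounded measurable payoffs and positive noise levels, which may differ across players. Every positive classical solution of the Fokker–Planck system converges to a single equilibrium, whatever its initial condition and even if the equilibria form a continuum. The proof replaces the potential by a step function and absorbs the error in a contraction. The classical Łojasiewicz inequality in finitely many variables then suffices. An example shows that the statement fails if payoffs are only bounded above.

*Keywords*: Directional learning; logit equilibrium; potential games; Fokker–Planck equation; Łojasiewicz inequality

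*JEL classification*: C62; C73

## I. Introduction

An equilibrium is a more credible prediction when a plausible learning process leads to it. For the logit equilibrium of McKelvey and Palfrey (1995), such a process was proposed by Anderson, Goeree and Holt (2004), henceforth AGH. Each player climbs the gradient of expected payoff and is disturbed by Brownian noise. The main result of AGH, their Proposition 3, is that play converges to a logit equilibrium in the potential games of Monderer and Shapley (1996). Their footnote 18 makes the meaning precise: from any starting point, each player's decision converges in distribution.

The argument in AGH is brief, but it stops short of this conclusion. It shows that expected potential plus entropy rises over time, and infers that the speed of adjustment tends to zero. Even granting this inference, a path that slows down need not have a limit. The gradient flow of a smooth function can wind forever toward a circle of rest points; see Absil, Mahony and Andrews (2005). Circles of logit equilibria do occur in potential games.[1]

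We know of no complete proof in the literature. Lacker (2023) studies the same dynamics on Euclidean space, with a smooth confining potential and a common noise level. He proves that limit points are equilibria, and obtains a single limit under strict concavity. For a different learning rule, Perkins, Mertikopoulos and Leslie (2014) obtain convergence to a component of the equilibrium set.

Without concavity, the established route to a single limit is Simon's (1983) infinite-dimensional extension of the gradient inequality of Łojasiewicz (1965). The closest result is that of Choi, Jeong and Seo (2025), for one population on a torus with analytic potentials. They pull the energy back to a Wasserstein tangent space, prove that its gradient is analytic between Sobolev spaces, and show that its Hessian is Fredholm. They then reduce to the kernel of the Hessian and use parabolic smoothing estimates to control the trajectory. Earlier applications of Simon's method to nonlocal equations include Feireisl, Issard-Roch and Petzeltová (2004) and Gal and Grasselli (2014). From this earlier work we take the observation that the energy need only be analytic in the unknown density, not in the space variable.

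The proof given here is simpler than that route because of two observations. First, when the Liapunov function rises slowly, current play is an *exact* logit equilibrium for slightly perturbed payoffs. This follows from the Cauchy–Schwarz inequality, and it replaces all long-run regularity estimates. Second, the potential is a step function plus a small remainder, so one contraction describes all these perturbed equilibria at once. There is no Hessian to analyze, no Fredholm theory, and no need to trap the trajectory near a limit point. Beyond elementary analysis we use two classical results, both stated below: the analytic implicit function theorem and the Łojasiewicz inequality in $\mathbb R^N$.[2]

Section II sets out the model and the Liapunov function. Section III proves convergence, and Section IV concludes.

> [1] Take two players with potential $\beta\cos 2\pi(x_1-x_2)$ on $[0,1]^2$, $\beta>2$, and noise parameters $\nu_1=\nu_2=1$. Let $\rho(k)$ be the mean of $\cos 2\pi x$ under the density proportional to $\exp(k\cos 2\pi x)$. Since $\rho(0)=0$, $\rho'(0)=1/2$ and $\rho<1$, some $k>0$ solves $k=\beta\rho(k)$. Then $f_1=f_2\propto\exp(k\cos 2\pi(x-s))$ is a logit equilibrium for every $s$.

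> [2] Comparing an energy with a function of finitely many variables, up to a quadratic error, is Simon's (1983) idea. Deducing finite length from a gradient inequality is due to Łojasiewicz (1984). Global finite-dimensional reductions are familiar from Amann and Zehnder (1980), and Monmarché (2026) relates gradient inequalities for a free energy to those for coarse-grained versions of it. Our Proposition 2 is an elementary one-dimensional substitute for the log-Sobolev comparison of a density with its Gibbs response in Chizat (2022) and Nitanda, Wu and Suzuki (2022).

## II. Adjustment and Equilibrium in Potential Games

Each of $n\ge2$ players chooses an action from a bounded interval. After a change of units for actions and time, this interval is $[0,1]$. Payoffs are bounded and Borel measurable, and the game has a potential $V$:

$$\pi_i(x)=V(x)+\alpha_i(x_{-i}),\qquad i=1,\dots,n.$$

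Changing one coordinate at a time expresses any difference of values of $V$ as a sum of $n$ payoff differences. Hence $V$ is measurable and $|V|\le M$ for some $M$. It need not be continuous.

AGH explicitly require only an upper bound on payoffs. Some further restriction is unavoidable, since the Appendix gives a smooth potential game with payoffs bounded above and no logit equilibrium. We therefore take payoffs to be bounded on both sides. This holds whenever they are continuous on the closed cube, as in AGH's public goods, minimum-effort and matrix games, and in their Cournot game with continuous costs.

A *profile* is a vector $f=(f_1,\dots,f_n)$ of probability densities on $[0,1]$. For a bounded measurable function $W$ on $[0,1]^n$ and a vector $p$ of bounded functions on $[0,1]$, define

$$(U_Wf)_i(x_i)=\int W(x)\prod_{j\ne i}f_j(x_j)\,dx_{-i},\qquad
\Lambda(p)_i=\frac{\exp(p_i/\nu_i)}{\int_0^1\exp(p_i/\nu_i)}. \tag{1}$$

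Here $\nu_i>0$ is player $i$'s noise parameter. Up to a term that does not depend on $x_i$, this player's expected payoff is $u_i=(U_Vf)_i$, and $|u_i|\le M$. A *logit equilibrium* is a profile satisfying

$$f=\Lambda(U_Vf). \tag{2}$$

Under noisy directional learning, actions follow $dx_i=u_i'\,dt+\sqrt{2\nu_i}\,dw_i$ with reflection at the endpoints. The $w_i$ are independent Wiener processes, and a prime denotes a derivative in the action. The distribution functions $F_i(x,t)$ obey the Fokker–Planck system

$$\frac{\partial F_i}{\partial t}=-u_i'f_i+\nu_if_i',\qquad i=1,\dots,n. \tag{3}$$

A *solution* will mean a positive classical solution. This is a family of profiles $f(t)$, $t>0$, that satisfies (3), with $f_i>0$ and with $f_i$, $f_i'$, $\partial f_i/\partial t$ and $u_i'$ continuous on $[0,1]\times(0,\infty)$. AGH's calculations, which divide by $f_i$ and integrate by parts, take place in this setting. Like them, we take the solution as given. Nothing is imposed at $t=0$, so play may start from point masses or from any other distributions.

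We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $(L^2)^n$, and $\|\cdot\|_\infty$ for the norm of $(L^\infty)^n$. The symbol $d$ before a map denotes its Fréchet derivative. The letter $C$ stands for constants that do not depend on time or on the profile under discussion.

The Liapunov function is that of AGH:

$$L(f)=\int V(x)\prod_i f_i(x_i)\,dx-\sum_i\nu_i\int_0^1 f_i\log f_i .$$

Jensen's inequality gives $\int f_i\log f_i\ge0$, so $L\le M$. Suppose that $f$ is bounded above and away from zero, and that $\varphi\in(L^\infty)^n$ has components that integrate to zero. The first term of $L$ is linear in each $f_i$, so

$$dL(f)\varphi=\langle q,\varphi\rangle,\qquad\text{where } q_i=u_i-\nu_i\log f_i. \tag{4}$$

A profile is a logit equilibrium exactly when each $q_i$ is constant. A natural measure of disequilibrium is therefore

$$D=\sum_i\int_0^1 f_i\,(q_i')^2 .$$

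The identity in the next result is AGH's equation (9), which takes one line in this notation.

**Proposition 1.** *Along a solution, $dL/dt=D$ and $\int_0^1|\partial F_i/\partial t|\,dx\le\sqrt D$ for each $i$.*

*Proof*: Equation (3) reads $\partial F_i/\partial t=-f_iq_i'$. Its left side vanishes at both endpoints, because $F_i(0,t)=0$ and $F_i(1,t)=1$. By (4) and integration by parts,

$$\frac{dL}{dt}=\sum_i\int q_i\,\frac{\partial f_i}{\partial t}=-\sum_i\int q_i'\,\frac{\partial F_i}{\partial t}=D.$$

The Cauchy–Schwarz inequality gives $\int f_i|q_i'|\le\sqrt D$. Q.E.D.

## III. Convergence Analysis

Since $L$ is bounded above, Proposition 1 gives $\int_1^\infty D\,dt<\infty$. The distance traveled, however, is controlled by $\int_1^\infty\sqrt D\,dt$. Our task is to show that this second integral is finite. We begin by showing that a profile with small $D$ is an equilibrium for nearby payoffs.

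**Proposition 2.** *There is a $\delta>0$ such that, whenever $D\le\delta$ along a solution,*

$$f=\Lambda(U_Vf+r) \tag{5}$$

*for some $r$ with $\|r\|_\infty\le C\sqrt D<1$.*

*Proof*: Put $g=\Lambda(U_Vf)$, $h_i=\sqrt{f_i/g_i}$ and $r_i=2\nu_i\log h_i$. Then (5) holds. Also $r_i'=-q_i'$, so $4\nu_i^2g_i(h_i')^2=f_i(q_i')^2$. The continuous densities $f_i$ and $g_i$ agree somewhere, so $h_i$ takes the value 1. Since $g_i\ge e^{-2M/\nu_i}$,

$$\max|h_i-1|\le\Big(\int_0^1(h_i')^2\Big)^{1/2}\le\frac{e^{M/\nu_i}}{2\nu_i}\sqrt D .$$

For small $D$ we have $h_i\ge1/2$, and hence $|r_i|\le4\nu_i|h_i-1|$. Q.E.D.

If $V$ were a step function on a grid, expected payoffs would lie in a finite-dimensional space, and finitely many numbers would describe each equilibrium. A general $V$ differs from a step function by a remainder that is small in mean square. A game with so weak an interaction has a unique equilibrium, and this allows us to eliminate the remainder. We use the following standard result; see Buffoni and Toland (2003, Ch. 4).

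*Analytic implicit function theorem.* Let $X$ and $Y$ be real Banach spaces, and let $\Phi$ be an analytic map from an open subset of $X\times Y$ to $Y$. Suppose that $y_0=\Phi(b_0,y_0)$ and that $I-d_y\Phi(b_0,y_0)$ is invertible. Then near $b_0$ there is an analytic map $y(b)$ with $y(b_0)=y_0$ and $y(b)=\Phi(b,y(b))$.

Let $B$ be the open ball $\{b:\|b\|_\infty<M+1\}$ in $(L^\infty)^n$.

**Proposition 3.** *There are a finite-dimensional subspace $A\subset(L^\infty)^n$ and an analytic map $S:B\to(L^\infty)^n$, whose values are profiles, such that $G=L\circ S$ is analytic and the following holds. If $f$ satisfies (5) with $\|r\|_\infty<1$, then for some $a$ in the compact set $K=\{a\in A:\|a\|_\infty\le M\}$,*

$$f=S(a+r),\qquad \|dG(a)\|\le C\|r\|_\infty,\qquad |L(f)-G(a)|\le C\|r\|_\infty^2. \tag{6}$$

*Here $\|dG(a)\|$ is the norm of a linear functional on $(L^\infty)^n$.*

*Proof*: Cut $[0,1]$ into $m$ equal cells. Let $V_0$ be the step function obtained by averaging $V$ over each product of cells, and put $W=V-V_0$. Then $|V_0|\le M$, $|W|\le2M$, and $\|W\|_{L^2}\to0$ as $m\to\infty$. Let $A$ consist of the vectors of functions that are constant on each cell. Then $U_{V_0}f\in K$ for every profile $f$.

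We first construct $S(b)$, for $b\in B$, as the solution of

$$f=\Phi(b,f),\qquad\text{where }\Phi(b,f)=\Lambda(b+U_Wf). \tag{7}$$

Put $\nu=\min_i\nu_i$ and $\kappa=e^{(6M+2)/\nu}$. Let $P$ be the set of profiles bounded by $\kappa$, a closed convex subset of $(L^2)^n$. For every profile $f$ we have $\|b+U_Wf\|_\infty\le3M+1$, so $\Phi(b,f)\in P$. Every solution of (7) in $(L^2)^n$ is a value of $\Lambda$, hence a profile, hence in $P$. For $f\in P$ and $p=b+U_Wf$, direct differentiation (see the Appendix) gives

$$\|d\Lambda(p)\varphi\|\le(\kappa/\nu)\|\varphi\|,\qquad
\|dU_W(f)\varphi\|\le n\kappa^{n}\|W\|_{L^2}\|\varphi\|. \tag{8}$$

Since $\kappa$ does not depend on $m$, we can fix $m$ so large that $d_f\Phi$ has norm at most $1/2$ on $(L^2)^n$ for all $b\in B$ and $f\in P$. Then $\Phi(b,\cdot)$ is a contraction of $P$, and (7) has a unique solution $S(b)$.

The map $U_W:(L^2)^n\to(L^\infty)^n$ is a continuous polynomial, and $\Lambda$ is analytic on $(L^\infty)^n$. By the implicit function theorem and uniqueness, $S$ is analytic into $(L^2)^n$. By (7), it is then analytic into $(L^\infty)^n$. Its values are bounded away from zero, so $G=L\circ S$ is analytic too. Differentiating (7) gives $\|dS(b)\varphi\|\le2(\kappa/\nu)\|\varphi\|$.

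Next we compute the derivative of $G$. At $f=S(b)$, equation (7) says that $\nu_i\log f_i$ equals $b_i+(U_Wf)_i$ up to a constant. The components of $dS(b)\varphi$ integrate to zero, and $U_V=U_{V_0}+U_W$. Hence (4) gives

$$dG(b)\varphi=\langle R(b),\,dS(b)\varphi\rangle,\qquad\text{where }R(b)=U_{V_0}S(b)-b.$$

Thus $\|dG(b)\|\le C\|R(b)\|$. Moreover, $\|R(b)-R(\tilde b)\|\le C\|b-\tilde b\|_\infty$ on $B$, by the bound on $dS$ and the second bound in (8) with $V_0$ in place of $W$.

Finally, let $f$ satisfy (5), and take $a=U_{V_0}f$. Then (5) is (7) with $b=a+r$. Therefore $f=S(a+r)$ and $R(a+r)=-r$. It follows that $\|dG\|\le C\|r\|_\infty$ on the whole segment from $a$ to $a+r$. Integrating along this segment gives $|G(a+r)-G(a)|\le C\|r\|_\infty^2$, and $G(a+r)=L(f)$. Q.E.D.

When $D$ is small, the Liapunov function thus agrees with an analytic function of finitely many variables, up to an error of order $D$. The classical inequality of Łojasiewicz (1965) applies to such functions.

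*Łojasiewicz inequality.* If $G$ is real analytic near $a_0\in\mathbb R^N$, there are $\theta\in[1/2,1)$ and $C$ such that $|G(a)-G(a_0)|^\theta\le C|\nabla G(a)|$ for all $a$ near $a_0$.

We can now prove AGH's convergence statement.

**Proposition 4.** *Consider a potential game with bounded measurable payoffs, and let $\nu_i>0$ for all $i$. For every positive classical solution of (3), there is a logit equilibrium, with distribution functions $F_i^*$, such that $F_i(x,t)\to F_i^*(x)$ as $t\to\infty$, for all $x$ and $i$.*

*Proof*: By Proposition 1, $L(f(t))$ rises to a finite limit $L^*$. The gap $E(t)=L^*-L(f(t))$ falls to zero, and $dE/dt=-D$.

Apply the Łojasiewicz inequality to the restriction of $G$ to $A\cap B$, at each point of the compact set $\{a\in K:G(a)=L^*\}$. Finitely many of the resulting open neighborhoods cover this set, and on the rest of $K$ the quantity $|G-L^*|$ is bounded away from zero. Taking the largest of the exponents, we obtain $\theta\in[1/2,1)$ and $\varepsilon\in(0,1)$ such that

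$$|G(a)-L^*|^\theta\le C\|dG(a)\|\qquad\text{whenever } a\in K \text{ and } |G(a)-L^*|\le\varepsilon. \tag{9}$$

We claim that, for all large $t$,

$$E^\theta\le C\sqrt D. \tag{10}$$

If $D\ge E$, this is immediate once $E\le1$. If $D<E$ and $t$ is large, then $D\le\min(\delta,1)$. Propositions 2 and 3 then supply $a\in K$ with $\|dG(a)\|\le C\sqrt D$ and $|L(f)-G(a)|\le CD$. For large $t$ we have $|G(a)-L^*|\le E+CD\le\varepsilon$, so (9) gives

$$E^\theta\le|G(a)-L^*|^\theta+(CD)^\theta\le C\sqrt D .$$

This proves (10).

For large $t$ with $E(t)>0$, inequality (10) yields

$$\sqrt D\le C\,\frac{D}{E^\theta}=-\frac{C}{1-\theta}\,\frac{d}{dt}E^{1-\theta}.$$

If $E$ ever reaches zero, then $D=0$ from that time on. In either case $\int_1^\infty\sqrt D\,dt<\infty$. By Proposition 1, each $F_i(\cdot,t)$ converges in $L^1$.

To identify the limit, choose $t_k\to\infty$ with $D(t_k)\to0$. By Propositions 2 and 3, $f(t_k)=S(a_k+r_k)$ with $a_k\in K$ and $\|r_k\|_\infty\to0$. Along a subsequence $a_k\to a$, so $f(t_k)\to f^*=S(a)$ in $(L^\infty)^n$. Passing to the limit in (5) shows that $f^*$ satisfies (2). The $L^1$ limit of $F_i(\cdot,t)$ is therefore the distribution function $F_i^*$ of $f_i^*$. Distribution functions that converge in $L^1$ to a continuous distribution function converge at every point. Q.E.D.

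The Łojasiewicz inequality serves only to rule out endless drift among equilibria. To see this, take any $t_k\to\infty$. Proposition 1 provides $s_k\in[t_k,t_k+1]$ with $D(s_k)\le E(t_k)$, and the $L^1$ distance between $F_i(\cdot,s_k)$ and $F_i(\cdot,t_k)$ is at most $\sqrt{E(t_k)}$. The last paragraph of the proof, applied to $s_k$, shows that a subsequence of $F(\cdot,t_k)$ converges to a logit equilibrium. When the equilibrium is unique, this already gives global convergence.

## IV. Conclusion

A rising Liapunov function does not by itself show that learning settles on one equilibrium. In bounded potential games with positive noise, the missing step is short. Slow improvement makes current play an exact equilibrium of a nearby game, and one contraction reduces the study of such equilibria to finitely many variables. The analyticity needed at that point comes from the logit rule and from the linearity of expected payoffs in each opponent's density. This is why the argument needs no concavity or smoothness of the potential, and no information about the set of equilibria.

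## Appendix

*Derivation of the Bounds in (8)*

Let $g=\Lambda(p)$, with $g_i\le\kappa$, and put $\bar\varphi_i=\int g_i\varphi_i$. Differentiating (1) gives $(d\Lambda(p)\varphi)_i=g_i(\varphi_i-\bar\varphi_i)/\nu_i$. A variance is at most the corresponding second moment, so

$$\int g_i^2(\varphi_i-\bar\varphi_i)^2\le\kappa\int g_i(\varphi_i-\bar\varphi_i)^2\le\kappa\int g_i\varphi_i^2\le\kappa^2\int\varphi_i^2 .$$

This is the first bound. For the second, let $W$ be any bounded measurable function and let $f\in P$. Then

$$(dU_W(f)\varphi)_i(x_i)=\sum_{j\ne i}\int W(x)\,\varphi_j(x_j)\prod_{k\ne i,j}f_k(x_k)\,dx_{-i}.$$

By the Cauchy–Schwarz inequality, the $j$th term has $L^2$ norm at most $\kappa^n\|W\|_{L^2}\|\varphi_j\|_{L^2}$. Since $\sum_j\|\varphi_j\|_{L^2}\le\sqrt n\,\|\varphi\|$ and there are $n$ components, the second bound follows.

*A Game with Payoffs Bounded Above and No Logit Equilibrium*

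Let two players choose $x_i\in(0,1)$, with $\nu_1=\nu_2=1$, and write $y_i=-\log x_i$. The payoffs

$$\pi_i=(y_i-y_j)-(y_i-y_j)^2,\qquad j\ne i,$$

are smooth and at most $1/4$. They have the potential $V=y_1+y_2-(y_1-y_2)^2$.

In a logit equilibrium, $y_j$ must have finite variance and a finite mean $\mu_j$. Otherwise player $i$'s expected payoff is identically $-\infty$ and the logit rule is undefined. Since $|dx_i|=e^{-y_i}dy_i$, the logit rule gives $y_i$ a density proportional to $\exp(-(y_i-\mu_j)^2)$ on $(0,\infty)$. This is a normal density centered at $\mu_j$ with its lower tail removed, so $\mu_i>\mu_j$. That cannot hold for both players.
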